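# Limits of Gram-Free Tensor Tests for Nonlinear Control: Decision Variables versus Conservatism in Polynomial Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor unfoldings certify stability of polynomial systems without the Gram matrix of a sum-of-squares program. We ask how much better any certificate with few decision variables can be. For systems of fixed degree in $n$ states, we consider all linear matrix inequalities (LMIs) of size $N\ge n$ that are affine in the coefficients and in $s$ auxiliary variables. In the worst case, every such test for the domain of attraction loses a factor of order at least $\min\{\sqrt n,n^2/\sqrt s\}/(\ln N)^{3/2}$ in radius. The U-eigenvalue certificate of Cui et al. loses $\Theta(\sqrt n)$, so it is optimal, up to logarithmic factors, among polynomial-size tests with $O(n^3)$ variables. For Gaussian quadratic gradient systems, the exponent $3$ is sharp: for $0<\epsilon\le1$, an explicit LMI with $n^{3+\epsilon}$ variables improves on unfolding by a factor $n^{\epsilon/4-o(1)}$. For global stability of homogeneous systems of odd degree $k-1\ge3$, the unfolding loss $n^{k/2-1}$ is optimal, up to logarithmic factors, among polynomial-size tests with $O(n)$ variables. All bounds are unconditional.

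## I. Introduction

Stability tests for polynomial systems trade accuracy against cost. Sum-of-squares (SOS) programs [2] search over a Gram matrix, which has $\Theta(n^4)$ entries already for a quartic in $n$ variables. Cheaper tests restrict this matrix [3] or replace the search by an eigenvalue computation [4], [5]. Cui, Zhang, Jardón-Kojakhmetov and Cao [1] take the second route. They bound Z-eigenvalues by the eigenvalues of an unfolding, called U-eigenvalues, and obtain a guaranteed domain of attraction from an LMI with only a few scalar variables besides the controller gains. They also observe that the certificate is conservative. Could a better choice of matrix, together with a moderate number of extra variables, remove this conservatism?

The question is tied to approximating the spectral norm of an order-$k$ tensor. Unfolding loses at most $n^{k/2-1}$ [6], and sphere coverings improve this to $O((n/\ln n)^{k/2-1})$ [7], [8]; see [9] for an SOS counterpart. For Gaussian tensors of order three, an SOS certificate gains a factor $n^{1/4-o(1)}$ over unfolding [10].

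Known lower bounds for the SOS hierarchy on random tensors have order $n^{k/4-1/2}$, up to lower-order factors [11]. The same exponent is known for all polynomial-time algorithms under a low-degree conjecture [12]. Unconditional bounds for arbitrary semidefinite formulations [13] have been extended to separable quantum states, where they concern small additive errors [14], [15]. Gaussian methods give lower bounds for approximating the semidefinite cone by polyhedra or by small blocks [16], [17]. These results do not measure how the conservatism depends on the number of variables.

In this paper, we consider systems of the form
$$\dot x=-x+\sum_{j=3}^kB_jx^{j-1},\qquad B_j\in\mathbb R^{[n,j]},\tag{1}$$
and, for even $k\ge4$,
$$\dot x=-\|x\|^{k-2}x+Bx^{k-1},\qquad B\in\mathbb R^{[n,k]}.\tag{2}$$

**Contributions.** First, in Sections III and IV, we show how to extract a linear matrix map from an LMI with auxiliary variables. The cost is only a constant factor until the variables outnumber the coefficients. Second, in Sections V and VI, we prove the radius bound for (1), and we locate at $n^3$ the number of variables needed to beat unfolding on Gaussian quadratic systems. Third, in Section VII, we prove a lower bound with exponent $k/2-1$ for (2), for tests with $O(n)$ variables. This is twice the exponent in [11], [12], for a different class of methods. Section VIII applies the results to the certificate of [1].

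*Notation:* $\mathbb R^{[n,k]}$ is the space of real tensors of order $k$ and dimension $n$, with the Frobenius inner product. We write $Ax^k=\langle A,x^{\otimes k}\rangle$, and $Ax^{k-1}$ is the contraction of the last $k-1$ modes with $x$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix. Throughout, $k\ge3$, $N\ge n\ge6$ and $s\ge0$, with $1/0=\infty$. Constants $c,C>0$ depend only on $k$ and may change from line to line.

## II. Preliminaries

Let $\mathcal S_k$ be the space of supersymmetric tensors, let $\operatorname{sym}$ be the orthogonal projection onto it, and put $d=\dim\mathcal S_k\ge\max\{56,n^k/k!\}$. For $A\in\mathcal S_k$, Banach's theorem [18] gives
$$\|A\|_\sigma:=\max_{\|x\|=1}|Ax^k|=\max_{\|x_1\|=\dots=\|x_k\|=1}\langle A,x_1\otimes\cdots\otimes x_k\rangle .$$
Let $\mathcal B$ be the unit ball of this norm.

We write $G$ for a standard Gaussian element of $\mathcal S_k$ and $\gamma$ for its law. Equivalently, $G=\operatorname{sym}(G')$, where $G'$ has independent standard Gaussian entries. We use the following standard facts.

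- **(F1)** $\mathbb E\|G\|_\sigma\le k\sqrt n$, by the Sudakov–Fernique inequality. A standard Gaussian $a\times b$ matrix has expected norm at most $\sqrt a+\sqrt b$, and its norm exceeds this value by $t$ with probability at most $e^{-t^2/2}$ [19].
- **(F2)** For closed $K$, $\mathbb E\exp(\operatorname{dist}(G,K)^2/4)\le1/\gamma(K)$ [20].
- **(F3)** A polynomial $\Phi$ of degree at most four in Gaussian variables satisfies $\mathbb E\Phi^4\le9^4(\mathbb E\Phi^2)^2$ [21]. By the Paley–Zygmund inequality, $|\Phi|\ge|\mathbb E\Phi|/2$ with probability at least $p_0:=9^{-5}$.
- **(F4)** For fixed symmetric $m\times m$ matrices $Y_i$ and independent random signs $\varepsilon_i$, $\mathbb E\|\sum\varepsilon_iY_i\|\le(2\ln(2m)\sum\|Y_i\|^2)^{1/2}$ [22].
- **(F5)** If $-W\preceq Z\preceq W$, then $Z=W^{1/2}XW^{1/2}$ for a symmetric $X$ with $\|X\|\le1$.

Let $L$ be a linear map from $\mathbb R^{[n,k]}$ to symmetric $N\times N$ matrices. For $S\subseteq\{1,\dots,k\}$, split each multi-index into its part $\alpha$ on $S$ and its part $\beta$ on $S^c$, and let $e_{\alpha\beta}$ be the corresponding basis tensor. Define
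$$v(L)=\Big\|\sum_{\alpha,\beta}L(e_{\alpha\beta})^2\Big\|^{1/2},\qquad \chi_S(L)=\big\|\,[L(e_{\alpha\beta})]_{\alpha,\beta}\big\|,$$
where the brackets denote a block matrix. The sum defining $v(L)$ is the same for every orthonormal basis. Each block row and each block column has norm at most $v(L)$, so
$$\chi_S(L)\le n^{\min\{|S|,\,k-|S|\}/2}\,v(L).\tag{3}$$

**Lemma 1 (Iterated noncommutative Khintchine inequality [23], [24]).** For independent standard Gaussian vectors $g_1,\dots,g_k\in\mathbb R^n$,
$$\mathbb E\|L(g_1\otimes\cdots\otimes g_k)\|\le C(\ln(N+n))^{k/2}\max_S\chi_S(L).$$

## III. LMI Tests and Their Conservatism

### A. Tests, soundness and loss

**Definition 1.** An *$(N,s)$-test* is a symmetric $N\times N$ matrix that depends affinely on the coefficient tensors and on $y\in\mathbb R^s$. It *accepts* a system if the matrix is positive semidefinite for some $y$.

Several LMIs and linear inequalities can be combined into one block-diagonal test. In a synthesis problem, the test is applied to the closed loop, so controller gains are not counted in $s$. A bilinear search over Lyapunov functions is not covered.

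**Definition 2.** A test for (1) is *sound* if the open unit ball lies in the domain of attraction of every accepted system. It has *radius loss at most $R$* if it accepts every system satisfying
$$\Big|\sum_jB_jx^j\Big|\le\tfrac12\|x\|^2\qquad\text{for }\|x\|\le R.\tag{4}$$
A test for (2) is *sound* if the origin is Lyapunov stable for every accepted system. It has *margin loss at most $D$* if it accepts every $B$ with $|Bx^k|\le\|x\|^k/D$ for all $x$.

With $V=\frac12\|x\|^2$, condition (4) gives $\dot V\le-V$ on the ball of radius $R$. The loss therefore measures how much larger a ball must be attracted before the test is sure to certify the unit ball. Soundness does not refer to any Lyapunov function.

### B. Reduction to tensors

Call a set $\mathcal A\subseteq\mathcal S_k$ a *valid $(N,s)$-set* if it is the set accepted by an $(N,s)$-test and $Ax^k\le\|x\|^k$ for all $A\in\mathcal A$ and all $x$.

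**Lemma 2.**

1. Restrict a sound test for (1) to systems whose only nonzero coefficient is $B_j=A\in\mathcal S_j$. The accepted set is valid. If the radius loss is at most $R$, it contains $(2R^{j-2})^{-1}\mathcal B$.
2. Restrict a sound test for (2) to $B=A\in\mathcal S_k$. The accepted set is valid. If the margin loss is at most $D$, it contains $D^{-1}\mathcal B$.

*Proof.* Let a unit vector $u$ maximize $Au^j$, with value $\lambda$. Then $Au^{j-1}=\lambda u$. Suppose that $\lambda>1$. In case 1, the point $\lambda^{-1/(j-2)}u$ is a nonzero equilibrium in the open unit ball. In case 2, the ray through $u$ is invariant and carries the dynamics $\dot\rho=(\lambda-1)\rho^{k-1}$. Both contradict soundness. The inclusions follow from Definition 2. ∎

### C. The unfolding test

For $A\in\mathcal S_j$, let $A^\flat$ be its $n^{\lfloor j/2\rfloor}\times n^{\lceil j/2\rceil}$ unfolding. Then [6]
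$$\|A\|_\sigma\le\|A^\flat\|\le n^{j/2-1}\|A\|_\sigma .\tag{5}$$
For the upper bound, note that a unit tensor of order $a$ is the sum of its $n^{a-1}$ fibers. These have rank one, and their norms sum to at most $n^{(a-1)/2}$.

**Proposition 1.** There is a sound test for (1) with $s=0$, $N\le2kn^{\lceil k/2\rceil}$ and radius loss at most $C\sqrt n$. There is a sound test for (2) with $s=0$, $N=n^{k/2}$ and margin loss at most $n^{k/2-1}$.

*Proof.* Put $A_j=\operatorname{sym}(B_j)$, and accept (1) if $\|A_j^\flat\|\le1/k$ for all $j$. Then $\dot V\le-\frac2k\|x\|^2$ on the unit ball, so the test is sound.

Under (4), for each unit vector $u$ the polynomial $t\mapsto\sum_jR^{j-2}(A_ju^j)t^{j-2}$ is bounded by $\frac12$ on $[-1,1]$. Its coefficients are therefore bounded by $C$. By (5), $\|A_j^\flat\|\le C(\sqrt n/R)^{j-2}$, which is at most $1/k$ when $R/\sqrt n$ is a large enough constant.

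For (2), accept if $\operatorname{sym}(B)^\flat\preceq I$. This gives $\dot V\le0$, and (5) bounds the loss. ∎

## IV. Removing the Auxiliary Variables

### A. A symmetric form of the LMI

Fix a valid $(N,s)$-set $\mathcal A$. Write its LMI as $W(y)+L_1(A)\succeq0$, where $W(y)=L_0+L_2(y)$ and $L_1,L_2$ are linear. Put $Z(A,z)=L_1(A)+L_2(z)$.

Let $\Pi\subseteq\mathcal A\cap(-\mathcal A)$ be a polytope. For each vertex $A$, choose $y_+$ and $y_-$ certifying $A$ and $-A$, and set $y=(y_++y_-)/2$ and $z=(y_+-y_-)/2$. Then
$$-W(y)\preceq Z(A,z)\preceq W(y).\tag{6}$$
Let $\widehat\Pi$ be the convex hull of these triples $(A,y,z)$, and let $F$ be its projection onto the $y$-coordinate. Inequality (6) holds on $\widehat\Pi$, so $W\succeq0$ on $F$. Whenever we lift a point to a subpolytope of $\widehat\Pi$, we take the lift of least norm. This choice is bounded and measurable.

For $y_*\in F$, write $W_*=W(y_*)$, and let $J$ be the square root of the pseudoinverse of $W_*$.

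**Lemma 3.** If $Z(A,z)$ vanishes on $\ker W_*$, then $\|A\|_\sigma\le\|JZ(A,z)J\|$.

*Proof.* Suppose that the right side is at most one. Then $W_*\pm Z(A,z)\succeq0$, so $y_*\pm z$ certifies $\pm A$. Validity gives $\|A\|_\sigma\le1$. The claim follows by homogeneity. ∎

### B. Linearization

The variables $y$ and $z$ may depend nonlinearly on $A$. We control $y$ by a volume argument, which finds one matrix $W(w)$ that serves a large set of tensors. We then replace $z$ by its degree-one Hermite component. This second step is the Gaussian projection familiar from the theory of K-convexity [25].

**Theorem 1 (Linearization).** Suppose that $\gamma(\Lambda\Pi)\ge1/4$, and put $\theta=d/(d+32s)$. There exist $y_0\in F$, a linear Frobenius contraction $\Theta:\mathbb R^{[n,k]}\to\mathcal S_k$, and a linear map $\zeta:\mathbb R^{[n,k]}\to\mathbb R^s$ with the following property. For every $y_*\in F$ with $W_*\succeq\frac12W(y_0)$, the map
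$$L(T)=J\,Z(\Theta T,\zeta T)\,J$$
satisfies
$$v(L)\le\frac{4\Lambda}{\sqrt\theta},\qquad \max_S\chi_S(L)\ge\frac{c\,n^{k/2}}{(\ln N)^{k/2}}.\tag{7}$$

*Proof.* **Step 1: a common weight.** For $w\in F$, define the polytope
$$\widehat K_w=\{(A,y,z)\in\widehat\Pi:\ w\in\theta y+(1-\theta)F\},$$
and let $K_w$ be its projection onto the $A$-coordinate.

Draw $w$ uniformly from $F$. For fixed $y\in F$, the set $\theta y+(1-\theta)F$ lies in $F$ and has relative volume $(1-\theta)^{\dim F}$. This is at least $(1+d/(32s))^{-s}\ge e^{-d/32}$; if $F$ is a point, it equals one. Thus each $A\in\Pi$ lies in $K_w$ with probability at least $e^{-d/32}$. By Fubini's theorem, we can fix $w$ with
$$\gamma(\Lambda K_w)\ge\tfrac14e^{-d/32}.$$
Since $W$ is affine and positive semidefinite on $F$, we have $\theta W(y)\preceq W(w)$ on $\widehat K_w$.

**Step 2: the linear maps.** Let $\pi$ be the nearest-point map onto $\Lambda K_w$. Lift $\pi(G)/\Lambda$ to $(A_G,y_G,z_G)\in\widehat K_w$, and define
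$$\Theta T=\mathbb E[\langle T,G\rangle\pi(G)],\qquad \zeta T=\Lambda\,\mathbb E[\langle T,G\rangle z_G],\qquad y_0=\tfrac12(w+\mathbb Ey_G).$$
The map $\pi$ is $1$-Lipschitz. Gaussian integration by parts gives $\Theta T=\mathbb E[\pi'(G)\operatorname{sym}(T)]$, so $\Theta$ is a contraction.

By (F2) and Jensen's inequality,
$$\mathbb E\|G-\pi(G)\|_F^2\le4\ln4+d/8\le d/4 .$$
Regarding $\Theta$ as an operator on $\mathbb R^{[n,k]}$, we obtain
$$\operatorname{tr}\Theta=\mathbb E\langle\pi(G),G\rangle\ge d-\sqrt{d/4}\,\sqrt d=d/2.\tag{8}$$

**Step 3: the upper bound.** The assumption on $y_*$ gives
$$W(y_G)\preceq(4/\theta)W_*,\qquad \mathbb EW(y_G)\preceq4W_*.$$
Put $H=JZ(A_G,z_G)J$ and $M=JW(y_G)^{1/2}$. By (6) and (F5), $H=MXM^\top$ with $\|X\|\le1$. Since $\|M\|^2\le4/\theta$, we have $H^2\preceq(4/\theta)MM^\top$. Hence $\mathbb EH^2\preceq(16/\theta)I$.

Now $L(T)=\Lambda\,\mathbb E[\langle T,G\rangle H]$, which vanishes on $\mathcal S_k^\perp$. Let $(E_i)$ be an orthonormal basis of $\mathcal S_k$. For every vector $\xi$, Bessel's inequality gives
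$$\sum_i\|L(E_i)\xi\|^2\le\Lambda^2\,\mathbb E\|H\xi\|^2\le(16\Lambda^2/\theta)\|\xi\|^2 .$$
This is the first bound in (7).

**Step 4: the lower bound.** By (6) and Step 3, each $Z(A_G,z_G)$ vanishes on $\ker W_*$, and hence so does $Z(\Theta T,\zeta T)$. Lemma 3 gives $\|L(T)\|\ge\|\Theta T\|_\sigma$.

Let $U=x_1\otimes\cdots\otimes x_k$, with the $x_i$ independent and uniform on the unit sphere. The second-moment matrix of $U$ is $n^{-k}I$. By (8),
$$\mathbb E\|L(U)\|\ge\mathbb E\langle\Theta U,U\rangle=n^{-k}\operatorname{tr}\Theta\ge\frac1{2\,k!}.$$
The length of a Gaussian vector is independent of its direction and has mean at least $\sqrt{n/2}$. Therefore $\mathbb E\|L(g_1\otimes\cdots\otimes g_k)\|\ge cn^{k/2}$, and Lemma 1 gives the second bound in (7). ∎

## V. Lower Bound for the Domain of Attraction

**Theorem 2 (Gaussian tensors).** If a valid $(N,s)$-set $\mathcal A\subseteq\mathcal S_k$ contains $G/\Lambda$ with probability at least $3/4$, then
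$$\Lambda\ge\frac{c\,n^{\lceil k/2\rceil/2}}{(\ln N)^{k/2}}\min\Big\{1,\sqrt{\frac{n^k}{s}}\Big\}.$$

*Proof.* The convex set $\Lambda(\mathcal A\cap(-\mathcal A))$ has Gaussian measure at least $1/2$. It therefore contains a polytope $\Lambda\Pi$ of measure at least $1/4$. Apply Theorem 1 with $y_*=y_0$. By (3) and (7),
$$c\,n^{k/2}(\ln N)^{-k/2}\le n^{\lfloor k/2\rfloor/2}\cdot4\Lambda/\sqrt\theta .$$
Finally, $\theta\ge c\min\{1,n^k/s\}$. ∎

**Theorem 3 (Radius loss).** If a sound $(N,s)$-test for (1) has radius loss at most $R$, then
$$\boxed{\,R\ge c\,\frac{\min\{\sqrt n,\ n^2/\sqrt s\}}{(\ln N)^{3/2}}\,}$$

*Proof.* Lemma 2 with $j=3$ gives a valid set containing $(2R)^{-1}\mathcal B$. By (F1) and Markov's inequality, $\|G\|_\sigma\le12\sqrt n$ with probability at least $3/4$. Apply Theorem 2 at order three with $\Lambda=24R\sqrt n$. ∎

**Remark 1.** Consider tests of polynomial size. With $s=O(n^3)$, none improves on Proposition 1 by more than a factor $O((\ln n)^{3/2})$. A bounded loss requires $s\ge\Omega(n^4/\ln^3n)$. Up to logarithms, this is the number of entries in the Gram matrix of a quartic.

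## VI. The Threshold $n^3$ for Gaussian Systems

Consider the quadratic gradient system $\dot x=-x+Gx^2$, with $G\in\mathcal S_3$ Gaussian. Its domain of attraction contains the open ball of radius $1/\|G\|_\sigma$, which is at least of order $n^{-1/2}$ with high probability. By rescaling the state, a sound test certifies the radius $1/\Lambda$ for this system when it accepts $B_3=G/\Lambda$.

The unfolding test $\|\operatorname{sym}(B_3)^\flat\|\le1$ does so with probability at least $3/4$ for $\Lambda=8n$, by (F1). The next test does better. It applies the certificate of Hopkins, Shi and Steurer [10] block by block, and recovers a version of that certificate when there is a single block.

**Theorem 4 (Block-Gram test).** Let $k=3$ and $8n^3\le s\le n^4$. There is a sound test for (1), of size at most $6n^2$ and with at most $s$ auxiliary variables, that accepts $G/\Lambda$ with probability at least $3/4$ for
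$$\Lambda=C\,n\,(n^3/s)^{1/4}(\ln n)^{1/4}.$$

*Proof.* **The test.** Put $\ell=\lfloor\sqrt{s/2}/n\rfloor$, so that $\sqrt n\le\ell\le n$. Partition $\{1,\dots,n\}$ into sets $I_1,\dots,I_p$ of size at most $\ell$, where $p=\lceil n/\ell\rceil\le2n/\ell$.

The auxiliary variables are a tensor $T_0$ with $\operatorname{sym}(T_0)=0$ and, for each pair $(a,b)$, a symmetric matrix $X_{ab}$ indexed by $I_a\times I_b$. Put $T=\operatorname{sym}(B_3)+T_0$. Let $T_{ab}$ be the matrix $(T_{ijl})$ with rows $i\in\{1,\dots,n\}$ and columns $(j,l)\in I_a\times I_b$. Define the partial transpose by $X^\Gamma_{(j,l),(j',l')}=X_{(j,l'),(j',l)}$. The test requires, for all $a,b$,
$$\begin{pmatrix}p^{-2}I_n&T_{ab}\\T_{ab}^\top&X_{ab}\end{pmatrix}\succeq0,\qquad X_{ab}^\Gamma\preceq I.\tag{9}$$
It has at most $n^3+n^2\ell^2\le s$ variables and size $p^2n+2n^2\le6n^2$.

**Soundness.** Let $w_{ab}=x_{I_a}\otimes x_{I_b}$. Partial transposition does not change a quadratic form on product vectors. Hence (9) gives
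$$2x^\top T_{ab}w_{ab}\le p^{-2}\|x\|^2+w_{ab}^\top X_{ab}w_{ab}\le p^{-2}\|x\|^2+\|x_{I_a}\|^2\|x_{I_b}\|^2 .$$
Summing over $(a,b)$ yields $2B_3x^3\le\|x\|^2+\|x\|^4$. Evaluating on the unit sphere and using homogeneity, we get $B_3x^3\le\|x\|^3$. Thus $\dot V\le-\|x\|^2(1-\|x\|)$.

**Acceptance.** Write $G=\operatorname{sym}(G')$, and choose $T=G'/\Lambda$ and $X_{ab}=p^2T_{ab}^\top T_{ab}$. The first condition in (9) holds by the Schur complement. Let $M_{iab}=(G'_{ijl})_{j\in I_a,\,l\in I_b}$, and put
$$Y_i=\bigoplus_{a,b}\big(\operatorname{vec}M_{iab}\,(\operatorname{vec}M_{iab})^\top\big)^\Gamma .$$
The second condition in (9) reads $p^2\sum_iY_i\preceq\Lambda^2I$.

The $Y_i$ are independent $n^2\times n^2$ matrices with mean $I$. A block built from $M$ acts on matrices by $Y\mapsto MY^\top M$, so it has norm at most $\|M\|^2$. By (F1) and a union bound over the blocks,
$$\mathbb E\|Y_i\|^2\le C(\ell+\ln n)^2\le C\ell^2 .$$
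Symmetrization and (F4) give $\mathbb E\|\sum_iY_i-nI\|\le C\ell\sqrt{n\ln n}$. Since $n\le\ell\sqrt n$, Markov's inequality shows that the test accepts with probability at least $3/4$ once
$$\Lambda^2\ge Cp^2\ell\sqrt{n\ln n}.$$
The right side is at most $Cn^{7/2}s^{-1/2}\sqrt{\ln n}$. ∎

**Corollary 1 (Threshold).** Fix $\beta\ge0$ and $b\ge3$. Let $\rho_n$ be the supremum of the radii that sound tests with $N\le n^b$ and $s\le n^\beta$ certify for $\dot x=-x+Gx^2$ with probability at least $3/4$. As $n\to\infty$:

1. If $\beta\le3$, then $\rho_n=n^{-1+o(1)}$.
2. If $3<\beta\le4$, then $n^{-1+(\beta-3)/4-o(1)}\le\rho_n\le n^{-1+(\beta-3)/2+o(1)}$.

*Proof.* The upper bounds follow from Lemma 2 and Theorem 2. The lower bounds follow from the unfolding test and Theorem 4. ∎

In particular, a polynomial-size test needs $n^{7/2-o(1)}$ variables to match the radius $n^{-3/4-o(1)}$ certified in [10].

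## VII. Lower Bound for Global Stability

For even $k$, Gaussian tensors force a margin loss of only about $n^{k/4-1/2}$. To reach the exponent $k/2-1$, we use tensors that have low rank in one unfolding, and transform them by the map $\Theta$ of the given test.

**Theorem 5 (Worst-case tensors).** If a valid $(N,s)$-set $\mathcal A\subseteq\mathcal S_k$ contains $D^{-1}\mathcal B$, then
$$D\ge\frac{c\,n^{k/2-1}}{(\ln N)^{k/2}}\min\Big\{1,\sqrt{\frac ns}\Big\}.$$

*Proof.* Validity gives $D\ge1$, so we may assume $s\le n^k$. Then $\theta\ge c$. Choose a polytope with $(2D)^{-1}\mathcal B\subseteq\Pi\subseteq D^{-1}\mathcal B$. By (F1), Theorem 1 applies with $\Lambda=4kD\sqrt n$. Fix the resulting $y_0$, $\Theta$ and $\zeta$. Put $r=\max\{n,s\}$.

**Step 1: the hard tensors.** For each nonempty proper subset $S$ of the modes, let
$$T_S=\sum_{i=1}^rP_i\otimes Q_i,$$
where the $P_i$ and $Q_i$ are independent standard Gaussian tensors on $S$ and $S^c$. The entries of $T_S$ are uncorrelated and have variance $r$.

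For a unit vector $x$, we have $(\Theta T_S)x^k=\langle T_S,U\rangle$, where $U=\Theta^\top x^{\otimes k}$ satisfies $\|U\|_F\le1$. Let $\lambda_j$ be the singular values of $U$ unfolded along $S$. For $t^2\le1/2$,
$$\mathbb Ee^{t\langle T_S,U\rangle}=\prod_j(1-t^2\lambda_j^2)^{-r/2}\le e^{rt^2}.$$
Taking $t=\pm\sqrt{n/(2r)}$ shows that $|\langle T_S,U\rangle|>C_1\sqrt{nr}$ has probability at most $2e^{n/2-C_1n/\sqrt2}$.

The unit sphere has a $1/(2k)$-net with at most $(4k+1)^n$ points. On this net, every $A\in\mathcal S_k$ attains $|Ax^k|\ge\|A\|_\sigma/2$. For $C_1$ large enough, it follows that $\|\Theta T_S\|_\sigma\le2C_1\sqrt{nr}$ with probability at least $1-p_0/10$.

Put $\Lambda'=4C_1D\sqrt{nr}$. On this event, $\Theta T_S/\Lambda'\in\Pi$, and we lift it to $(\Theta T_S/\Lambda',y_S,z_S)\in\widehat\Pi$. Off the event, put $y_S=y_0$.

**Step 2: normalization.** Let $y_*$ be the midpoint of $y_0$ and the average of the points $\mathbb Ey_S$. Then $W_*\succeq\frac12W(y_0)$, and $\mathbb EW(y_S)\preceq2^{k+1}W_*$ for every $S$. Theorem 1 gives a map $L$ and a set $S$ with
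$$v(L)\le CD\sqrt n,\qquad \chi:=\chi_S(L)\ge cn^{k/2}(\ln N)^{-k/2}.$$
It remains to prove that $\chi\le CD\sqrt{nr}$. If $S$ or $S^c$ is empty, this follows from (3). Otherwise, write
$$T=T_S,\qquad \Omega=JW(y_S)J,\qquad H=JZ(\Theta T,\Lambda'z_S)J .$$
We have $\mathbb E\Omega\preceq2^{k+1}I$. On the event of Step 1, we also have $\pm H\preceq\Lambda'\Omega$, and $L(T)-H$ lies in the fixed space $\mathcal Y=\{JL_2(z)J:z\in\mathbb R^s\}$.

Top singular vectors of the block matrix defining $\chi$ give matrices $U_1=(u_\alpha)$ and $U_2=(u'_\beta)$, each of Frobenius norm one, with
$$\sum_{\alpha,\beta}u_\alpha^\top L(e_{\alpha\beta})u'_\beta=\chi .$$
For an $N\times N$ matrix $Y$, put $\overline Y=U_1^\top YU_2$. Identify $T$ with its unfolding along $S$, and define $\Phi=\langle T,\overline{L(T)}\rangle$. This is a Gaussian polynomial of degree at most four with mean $r\chi$.

**Step 3: a good outcome.** Let $\pi_0$ be the orthogonal projection onto $\overline{\mathcal Y}$, which has dimension at most $s$. For $m=1,2$, let $\pi_m$ be the orthogonal projection onto the span of the matrices $U_m^\top JW(y)JU_m$, $y\in\mathbb R^s$. This span has dimension at most $s+1$. Put
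$$\omega_m=\operatorname{tr}(U_m^\top\Omega U_m),\qquad \Xi_1=\sum_iP_iP_i^\top-rI,\qquad \Xi_2=\sum_iQ_iQ_i^\top-rI .$$
The following six expectations are bounded:
$$\mathbb E\|\pi_0T\|_F^2\le rs,\qquad \mathbb E\|\overline{L(T)}\|_F^2\le r\,v(L)^2,$$
$$\mathbb E\omega_m\le2^{k+1},\qquad \mathbb E\|\pi_m\Xi_m\|_F^2\le2r(s+1)\le4r^2\qquad(m=1,2).$$
The second bound uses $\sum_{\alpha,\beta}\|L(e_{\alpha\beta})U_2\|_F^2\le v(L)^2$.

By Markov's inequality, each of the six quantities exceeds $10/p_0$ times its bound with probability at most $p_0/10$. By (F3), there is an outcome at which none of them does so, the event of Step 1 holds, and $|\Phi|\ge r\chi/2$. Fix this outcome.

**Step 4: conclusion.** The matrix $U_1^\top\Omega U_1$ is positive semidefinite, so its Frobenius norm is at most $\omega_1$. It lies in the range of $\pi_1$. Hence
$$\sum_iP_i^\top U_1^\top\Omega U_1P_i\le\omega_1\big(r+\|\pi_1\Xi_1\|_F\big)\le Cr,$$
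and the same bound holds for the $Q_i$ and $U_2$. By (F5) and the Cauchy–Schwarz inequality,
$$|\langle T,\overline H\rangle|=\Big|\sum_i(U_1P_i)^\top H\,U_2Q_i\Big|\le C\Lambda'r,\qquad \|\overline H\|_F\le\Lambda'\sqrt{\omega_1\omega_2}\le C\Lambda'.$$
Since $\overline{L(T)}-\overline H$ lies in the range of $\pi_0$,
$$\frac{r\chi}2\le|\langle T,\overline H\rangle|+\|\pi_0T\|_F\big(\|\overline{L(T)}\|_F+\|\overline H\|_F\big)\le C\Lambda'r+C\sqrt{rs}\,\big(\sqrt r\,v(L)+\Lambda'\big).$$
Using $s\le r$, we obtain $\chi\le C(\Lambda'+\sqrt r\,v(L))\le CD\sqrt{nr}$. ∎

**Corollary 2 (Margin loss).** Let $k\ge4$ be even. If a sound $(N,s)$-test for (2) has margin loss at most $D$, then
$$D\ge\frac{c}{(\ln N)^{k/2}}\max\Big\{n^{k/2-1}\min\{1,\sqrt{n/s}\},\ \ n^{k/4-1/2}\min\{1,\sqrt{n^k/s}\}\Big\}.$$

*Proof.* Apply Lemma 2. The first term comes from Theorem 5. The second comes from Theorem 2 with $\Lambda=4kD\sqrt n$, using (F1). ∎

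By Proposition 1, the exponent $k/2-1$ is exact for polynomial-size tests with $O(n)$ variables.

## VIII. Illustrative Example: The U-Eigenvalue Certificate

Let $k=4$ in (1), and put $A_j=\operatorname{sym}(B_j)$. For $\alpha\in(0,1)$, let $M(\alpha)$ be the square unfolding of the supersymmetric tensor of the quartic form
$$(1-\alpha)t^2\|x\|^2-tA_3x^3-A_4x^4$$
in the variables $(x,t)$.

Theorem 6 of [1] guarantees the radius $\sqrt{(1+2\alpha)/(3\varepsilon)-2}$ when $M(\alpha)\succeq-\varepsilon I$. It therefore certifies the unit ball when
$$M(\alpha)+\tfrac{1+2\alpha}9I\succeq0.\tag{10}$$
This is an LMI of size $(n+1)^2$ whose only auxiliary variable is $\alpha$.

**Proposition 2.** Every system satisfying (4) with $R=2\sqrt n$ satisfies (10) for $\alpha$ close to one. If $R^2<(n+2)/2$, some system satisfying (4) violates (10) for every $\alpha\in(0,1)$.

*Proof.* Evaluating (4) at $x$ and $-x$ gives $\|A_3\|_\sigma\le1/(2R)$ and $\|A_4\|_\sigma\le1/(2R^2)$. The term $tA_3x^3$ contributes to $M$ an off-diagonal block made of two copies of $A_3^\flat/4$. For $R=2\sqrt n$, inequality (5) gives
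$$\|M(1)\|\le\tfrac{\sqrt2}4\|A_3^\flat\|+\|A_4^\flat\|\le\tfrac{\sqrt2}{16}+\tfrac18<\tfrac13 .$$
Continuity in $\alpha$ proves the first claim.

The system $\dot x=-x+\|x\|^2x/(2R^2)$ satisfies (4). The Rayleigh quotient of $M(\alpha)$ at $\operatorname{vec}(I_n)$, padded with zeros, is $-(n+2)/(6R^2)$. This is less than $-1/3$ when $R^2<(n+2)/2$. ∎

The certificate of [1] thus has radius loss $\Theta(\sqrt n)$. By Theorem 3, no polynomial-size test with $O(n^3)$ auxiliary variables reduces this loss by more than a factor $O((\ln n)^{3/2})$.

## IX. Conclusion

Among polynomial-size LMIs that are affine in the coefficients, unfolding gives the best worst-case domain of attraction, up to logarithmic factors, as long as the number of auxiliary variables is $O(n^3)$. For Gaussian quadratic gradient systems, a polynomial improvement becomes possible exactly when the exponent of that number exceeds $3$. For global stability of homogeneous systems, the unfolding exponent is optimal with $O(n)$ variables.

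Three questions remain open. We do not know the exact exponent in part 2 of Corollary 1. Theorem 4 concerns Gaussian systems, and we do not know whether $n^{3+\epsilon}$ variables give a polynomial improvement in the worst case. Nor do we know whether the range $s=O(n)$ in Theorem 5 is the largest possible for $k\ge4$.
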